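# How Many Scenarios Preserve a Convex Pareto Front? Matching Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Sample average approximation of a stochastic multiobjective problem needs, in general, at least order $\epsilon^{-2}$ independent samples to reach accuracy $\epsilon$. We study how far this number can be lowered when the scenarios and their probabilities are chosen freely. We consider $n\ge2$ objectives whose integrands are convex, 1-Lipschitz and $[0,1]$-valued on a compact convex subset of the unit ball of an arbitrary norm on $\mathbb R^m$. Let $\theta=\max\{1,2(n-1)/(n+1)\}$, and let constants depend on $n$ only. We show that $O(m\epsilon^{-\theta})$ scenarios preserve the Pareto front and the efficiency of solutions within $\epsilon$. For the max-norm scalarization of Fliege and Xu with smoothing parameter $t\ge0$, we show that $O(m(\epsilon^{-\theta}+(\epsilon+t)^{-2}))$ scenarios preserve optimal values and approximate solutions at every weight. For small $\epsilon$ and $m\ge\max\{3n+18,\log(1/\epsilon)\}$, both bounds are optimal up to constants in the worst case over problems and norms.

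**Keywords** Stochastic multiobjective programming · Scenario selection · Scalarization · Smoothing · Discrepancy · Lower bounds

## 1 Introduction

A stochastic multiobjective problem asks for the efficient points of a vector of expected values. Fliege and Xu [1] replace the expectations by sample averages, scalarize with a weighted max-norm, and smooth the maximum with a log-sum-exp function. They prove that, with probability tending to one exponentially fast, solutions of the sampled problem are nearly optimal for the true problem, uniformly in the weights [1, Theorems 4.1 and 5.2]. This smoothing is now also known as smooth Tchebycheff scalarization [2].

Later work on independent sampling includes consistency of Pareto sets [3], bounds that hold uniformly over scalarizations [4], and finite-sample bounds on Pareto stationarity [5]. For one convex Lipschitz objective on the Euclidean ball of $\mathbb R^m$, the required sample size is $m/\epsilon+1/\epsilon^2$ up to a logarithm [6, 7]. By the central limit theorem, no analysis of independent sampling can remove the exponent 2.

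Tracing a Pareto front means solving many scalar problems on the same scenarios, so it is natural to choose these scenarios carefully. Scenario reduction by probability metrics [8, 9] does this when the integrand depends regularly on the random vector. Discrepancy theory gives small scenario sets for special integrands, such as analytic functions of an inner product [10]. For the nonsmooth integrand $|\langle\xi,x\rangle|$, uniform approximation on the ball of $\mathbb R^m$ takes order $\epsilon^{-2(m-1)/(m+2)}$ scenarios for fixed $m$ [11–13]. This exponent tends to 2 as $m$ grows. We are not aware of an earlier bound for general convex multiobjective problems with an exponent below 2 that is independent of $m$.

We prove such a bound and a matching lower bound. For $n$ objectives, put
$$\theta:=\max\Big\{1,\frac{2(n-1)}{n+1}\Big\}.$$
Thus $\theta=1,1,6/5,4/3$ for $n=2,3,4,5$. For bounded convex Lipschitz integrands (Assumption 2.1), and with constants depending only on $n$, our contributions are the following.

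1. The Pareto front and the efficiency of solutions can be preserved within $\epsilon$ by $O(m\epsilon^{-\theta})$ weighted scenarios (Theorem 4.1). The integrand need only be measurable in the random vector.
2. For the scalarization of [1], optimal values and $\epsilon$-optimal solutions can be preserved at every weight by $O(m(\epsilon^{-\theta}+(\epsilon+t)^{-2}))$ weighted scenarios (Theorem 4.2).
3. For $m\ge3n+18$ and small $\epsilon$, there are problems and norms for which every choice of scenarios needs at least $c\,\epsilon^{24/m}$ times these numbers (Theorem 5.1). The bounds therefore match, without logarithmic factors, once also $m\ge\log(1/\epsilon)$.

In the last regime, the unsmoothed max-norm needs order $m/\epsilon^2$ scenarios however they are chosen, while any fixed $t>0$ lowers the exponent to $\theta$. Our results concern the number of scenarios, and not the time needed to find them.

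Several ingredients come from earlier work. Repeated thinning by partial colouring is the method used for zonoids [12, 13]. Splitting the integrand into its linearization at a minimizer and a nonnegative remainder is the main device of Carmon, Livni and Yehudayoff [7]. Our net of weights adapts ideas of Dudley [14] and Minty [15]. Convex functions with many independent spikes were used for lower bounds by Feldman [6].

Section 2 defines the problem and collects two tools. Section 3 constructs the scenarios, and Sect. 4 derives the upper bounds. Section 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$ and $k:=n-1$. The letters $C$ and $c$ denote positive constants that depend only on $n$ and may change between occurrences. We write $[M]=\{1,\dots,M\}$, $\mathbf 1=(1,\dots,1)$, and $\mathbf e_a$ for a coordinate vector. The unit simplex in $\mathbb R^n$ is $\Lambda$. Inequalities between vectors, including strict ones, are componentwise. An $\epsilon$-minimizer of a function is a feasible point whose value exceeds the minimum by at most $\epsilon$.

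### 2.2 Problem Statement

Let $\xi$ have distribution $P$ on $\Xi$, and let $f:\mathbb R^m\times\Xi\to\mathbb R^n$ be measurable in $\xi$.

**Assumption 2.1** For some norm $\|\cdot\|$ on $\mathbb R^m$:

(a) the feasible set $X$ is a nonempty compact convex subset of the unit ball;

(b) each $f_i(\cdot,\xi)$ is convex and 1-Lipschitz on $\mathbb R^m$ and maps $X$ into $[0,1]$.

For a probability measure $Q$ on $\Xi$, let $F^Q(x):=\int f(x,\xi)\,dQ(\xi)$. A point $x\in X$ is *efficient* for $F^Q$ if no $x'\in X$ satisfies $F^Q(x')\le F^Q(x)$ and $F^Q(x')\ne F^Q(x)$. For $\lambda\in\Lambda$ and $x\in X$, define the gap
$$\Gamma^Q(\lambda,x):=\langle\lambda,F^Q(x)\rangle-\min_{x'\in X}\langle\lambda,F^Q(x')\rangle\in[0,1].$$

Following [1], let $p(y,t):=t\log\sum_i e^{y_i/t}$ for $t>0$. We set $p(y,0):=\max_i y_i$. We use the reference point $u=-\mathbf 1$ and the weights $\Omega:=\{\omega>0:\|\omega\|_2\le1\}$. The scalarized objective and its optimal value are
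$$\phi^Q_{\omega,t}(x):=p\big(\operatorname{diag}(\omega)(F^Q(x)-u),t\big),\qquad v^Q(\omega,t):=\min_{X}\phi^Q_{\omega,t}.$$
For $t=0$ this is the weighted max-norm scalarization. We omit the superscript of $F,\Gamma,\phi,v$ when $Q=P$.

An *$N$-scenario measure* is a probability measure supported on at most $N$ points of $\Xi$. Sample averages and quasi-Monte Carlo rules are examples.

**Definition 2.1** The measure $Q$ *preserves efficiency within $\epsilon$* if:

- **(E1)** for each $x\in X$ there are $x',x''\in X$ with $F^Q(x')\le F(x)+\epsilon\mathbf 1$ and $F(x'')\le F^Q(x)+\epsilon\mathbf 1$;
- **(E2)** if $x$ is efficient for $F^Q$, then no $x'\in X$ satisfies $F(x')<F(x)-\epsilon\mathbf 1$.

It *preserves the $t$-scalarizations within $\epsilon$* if, for every $\omega\in\Omega$:

- **(S1)** $|v^Q(\omega,t)-v(\omega,t)|\le\epsilon$;
- **(S2)** every $\epsilon$-minimizer of $\phi^Q_{\omega,t}$ is a $2\epsilon$-minimizer of $\phi_{\omega,t}$.

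Given $m$ and $n$, let $N_{\rm eff}(\epsilon)$ be the least $N$ such that every problem satisfying Assumption 2.1 has an $N$-scenario measure with (E1) and (E2). Define $N_{\rm sc}(\epsilon,t)$ in the same way from (S1) and (S2).

### 2.3 Two Tools

**Theorem 2.1** (Lovett and Meka [16]) *Let $J$ be a finite set. Consider finitely or countably many vectors $a_l\in\mathbb R^J$ and thresholds $\tau_l\ge0$ with $\sum_l e^{-\tau_l^2/16}\le|J|/16$. Then there is $z\in[-1,1]^J$ with $|\langle z,a_l\rangle|\le\tau_l\|a_l\|_2$ for all $l$ and with $|z_j|=1$ for at least $|J|/2$ indices.*

Theorem 4 of [16] gives this for finitely many vectors, with $|z_j|\ge1-\delta$ for arbitrarily small $\delta>0$. The stated form follows by compactness.

**Lemma 2.1** *Let $\phi,\psi$ be continuous on $X$, with $|\psi-\phi|\le\frac14(\phi-\min\phi+\epsilon)$. Then $|\min\psi-\min\phi|\le\epsilon/4$. Moreover, minimizers of $\psi$ are $\epsilon$-minimizers of $\phi$, and $\epsilon$-minimizers of $\psi$ are $2\epsilon$-minimizers of $\phi$.*

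*Proof* Put $E=\phi-\min\phi$. Then $\psi\ge\min\phi+\frac34E-\epsilon/4$ and $\min\psi\le\min\phi+\epsilon/4$. This proves the first claim. It also gives $\frac34E\le\psi-\min\psi+\epsilon/2$, which proves the others. □

## 3 Selecting Scenarios

Assumption 2.1 holds throughout Sects. 3 and 4. We first find a small set of weights that represents all others.

**Lemma 3.1** *For every probability measure $Q$ and every $r\in(0,1]$, there is $\Lambda_r\subset\Lambda$ with $|\Lambda_r|\le2n(6/r)^k$ and the following property. For all $\lambda\in\Lambda$, $x\in X$ and $i\in[n]$, some $\mu\in\Lambda_r$ satisfies*
$$\mu_i\ge\lambda_i,\qquad \Gamma^Q(\mu,x)\le(k+8)\big(\Gamma^Q(\lambda,x)+r^2\big).$$

*Proof* Define
$$T(\lambda,x):=\big(\lambda_j-F_j^Q(x)+F_n^Q(x)\big)_{j\le k}\in[-1,2]^k.$$
Let $l_0\ge0$ be the least integer with $2^{-l_0}\le r$. For $l=0,\dots,l_0$, cover $[-1,2]^k$ by $(3\cdot2^l)^k$ closed cubes of side $2^{-l}$. For each such cube $B$, the set
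$$Z_B:=\{(\lambda,x)\in\Lambda\times X:\ T(\lambda,x)\in B,\ \Gamma^Q(\lambda,x)\le4^{-l}\}$$
is compact. If it is nonempty, choose for each $i$ a pair $(\mu,x')\in Z_B$ with maximal $\mu_i$, and put $\mu$ into $\Lambda_r$. Summing over $l$ gives the bound on $|\Lambda_r|$.

Given $(\lambda,x)$ and $i$, take the largest $l\le l_0$ with $\Gamma^Q(\lambda,x)\le4^{-l}$. Then $4^{-l}\le\max\{4\Gamma^Q(\lambda,x),r^2\}$. Let $B$ be a cube of this level containing $T(\lambda,x)$, and let $(\mu,x')$ be the pair chosen for $B$ and $i$. Then $\mu_i\ge\lambda_i$. For $j\le k$, put
$$a_j=\lambda_j-\mu_j,\qquad b_j=(F_j^Q-F_n^Q)(x)-(F_j^Q-F_n^Q)(x'),$$
so that $|a_j-b_j|\le2^{-l}$. The coordinates of $\lambda-\mu$ sum to zero, and therefore
$$\Gamma^Q(\mu,x)+\Gamma^Q(\lambda,x')-\Gamma^Q(\lambda,x)-\Gamma^Q(\mu,x')=-\sum_{j\le k}a_jb_j\le\frac14\sum_{j\le k}(a_j-b_j)^2.$$
Hence $\Gamma^Q(\mu,x)\le(2+k/4)4^{-l}$, and the claim follows. □

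The next lemma removes a fixed fraction of the scenarios. It keeps the linearizations at the representative weights exactly, so only the remainders contribute to the error.

**Lemma 3.2** *Let $Q$ be supported on exactly $N$ points, and suppose that $h:=m/N\le c$ for a sufficiently small $c$. There is a probability measure $Q'$ on at most $7N/8$ of these points such that, for all $\lambda\in\Lambda$, $x\in X$ and $i\in[n]$,*
$$\sqrt{\lambda_i}\,\big|F_i^{Q'}(x)-F_i^Q(x)\big|\le C\sqrt{h\big(\Gamma^Q(\lambda,x)+h^{2/k}\big)}.$$

*Proof* Let $Q$ give probability $q_j$ to $\xi^j$. The set $J:=\{j:q_j\le2/N\}$ has at least $N/2$ elements. Apply Lemma 3.1 with $r=Ch^{1/k}$, where $C$ is large enough that $|\Lambda_r|\le N/(128nm)$. We have $r\le1$ because $h$ is small.

*Linearization.* For $\mu\in\Lambda_r$, let $x_\mu$ minimize $\langle\mu,F^Q\rangle$ over $X$. The optimality condition and the subdifferential sum rule give $g_{ij}\in\partial_xf_i(x_\mu,\xi^j)$ with $\sum_{i,j}\mu_iq_j\langle g_{ij},x-x_\mu\rangle\ge0$ on $X$. Put
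$$L^\mu_{ij}(x):=f_i(x_\mu,\xi^j)+\langle g_{ij},x-x_\mu\rangle,\qquad D^\mu_{ij}(x):=f_i(x,\xi^j)-L^\mu_{ij}(x).$$
Each $D^\mu_{ij}$ is 2-Lipschitz and has values in $[0,4]$ on $X$. By the choice of the subgradients,
$$\sum_{i,j}\mu_iq_jD^\mu_{ij}(x)\le\Gamma^Q(\mu,x).\tag{1}$$

*Decomposition of the remainders.* Fix $\mu$ and $i$, and write $D_j=D^\mu_{ij}$. For each integer $b\ge1$, choose a $2^{-b}$-net of $X$ with at most $(1+2^{b+1})^m\le8^{bm}$ points. Let $x_b$ be a net point nearest to $x$. Define
$$D_j^0(x):=0,\qquad D_j^b(x):=\max\{0,D_j(x_b)-2^{1-b}\}.$$
For all $b\ge0$ we have $0\le D^b_j\le D_j$ and $D_j-D^b_j\le2^{2-b}$. The increments $H_j^b:=D_j^b-D_j^{b-1}$ therefore satisfy $|H^b_j|\le\min\{D_j,2^{3-b}\}$, and
$$D_j(x)=\sum_{b\ge1}H^b_j(x),\qquad H_j^b(x)^2\le2^{3-b}D_j(x).\tag{2}$$
As $x$ ranges over $X$, the vector $(H^b_j(x))_j$ takes at most $64^{bm}$ values.

*Partial colouring.* Apply Theorem 2.1 to the following vectors in $\mathbb R^J$:

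- $(q_j)_j$, with threshold 0;
- for each $\mu,i$, the $m+1$ vectors formed by the coefficients of the affine functions $q_jL^\mu_{ij}$, with threshold 0;
- for each $\mu,i,b$, the distinct vectors $(q_jH^b_j(x))_j$, with threshold $12\sqrt{bm}$.

Since $\sum_{b\ge1}64^{bm}e^{-9bm}\le1$, the sum in the hypothesis of that theorem is at most
$$1+n(m+2)|\Lambda_r|\le4nm|\Lambda_r|\le N/32\le|J|/16.$$
Let $z$ be the resulting vector. Replacing $z$ by $-z$ if necessary, at least $N/8$ of its coordinates equal $-1$. Set $z_j=0$ outside $J$, and let $q_j':=q_j(1+z_j)$. These numbers define a probability measure $Q'$ on at most $7N/8$ points.

The affine parts cancel in $F_i^{Q'}-F_i^Q$. Thus (2) gives, for every $\mu\in\Lambda_r$,
$$\big|F_i^{Q'}(x)-F_i^Q(x)\big|\le\sum_{b\ge1}12\sqrt{bm}\,\Big(\frac{2^{4-b}}N\sum_jq_jD^\mu_{ij}(x)\Big)^{1/2}\le C\Big(h\sum_jq_jD^\mu_{ij}(x)\Big)^{1/2}.$$
Take the $\mu$ that Lemma 3.1 assigns to $(\lambda,x,i)$, multiply by $\sqrt{\lambda_i}\le\sqrt{\mu_i}$, and apply (1). □

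**Theorem 3.1** *Let $N\ge Cm$ with $C$ sufficiently large. Put $h:=m/N$ and $\delta:=h^{\min\{1,2/k\}}$. There is an $N$-scenario measure $Q$ such that, for all $\lambda\in\Lambda$, $x\in X$ and $i\in[n]$,*
$$\sqrt{\lambda_i}\,\big|F_i^Q(x)-F_i(x)\big|\le C\sqrt{h(\Gamma(\lambda,x)+\delta)}.\tag{3}$$
*In particular,*
$$\|F^Q(x)-F(x)\|_\infty\le C\sqrt h,\qquad \sum_i\lambda_i\big|F^Q_i(x)-F_i(x)\big|\le\frac{\Gamma(\lambda,x)}{32}+Ch^{1/\theta}.\tag{4}$$

*Proof* The law of large numbers on a finite net of $X$ gives a finitely supported $Q_0$ with $\|F^{Q_0}-F\|_\infty\le h$ on $X$. As long as $Q_l$ has $N_l>N$ support points, apply Lemma 3.2 to obtain $Q_{l+1}$. Let $Q$ be the last measure. Write $h_l=m/N_l$ and $\Gamma_l=\Gamma^{Q_l}$. The numbers $N_l$ decrease geometrically, so $\sum_l\sqrt{h_l}\le16\sqrt h$, where the sum runs over the steps performed. Each step satisfies
$$\sqrt{\lambda_i}\,\big|F_i^{Q_{l+1}}-F_i^{Q_l}\big|\le C\sqrt{h_l(\Gamma_l+\delta)}.\tag{5}$$

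We must check that the gaps stay controlled. For $K\ge1$, (5) implies
$$\big|\langle\lambda,F^{Q_{l+1}}-F^{Q_l}\rangle\big|\le\eta_l(\Gamma_l+K\delta),\qquad \eta_l:=C\sqrt{h_l/(K\delta)}.$$
Since $\delta\ge h$, we can fix $K=K(n)$ so that $\sum_l\eta_l\le1$. As $\eta_l\le1$, step $l$ lowers the minimum of the weighted sum by at most $\eta_lK\delta$. Hence $\Gamma_{l+1}+K\delta\le(1+2\eta_l)(\Gamma_l+K\delta)$, and so
$$\Gamma_l+K\delta\le e^2(\Gamma+2h+K\delta)\le C(\Gamma+\delta).$$
Summing (5) and adding the initial error $h\le\sqrt{h\delta}$ proves (3).

The choice $\lambda=\mathbf e_i$ gives the first inequality in (4). For the second, sum (3) over $i$ and use $\lambda_i\le\sqrt{\lambda_i}$, $C\sqrt{h\Gamma}\le\Gamma/32+8C^2h$ and $h\le\sqrt{h\delta}=h^{1/\theta}$. □

The distribution $P$ enters only through $Q_0$. The scenarios can therefore be selected from a sufficiently large independent sample.

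## 4 Efficient Points and Smoothed Scalarizations

Let $0<\epsilon\le1$. If $N\ge Cm\epsilon^{-\theta}$ with $C$ large, then (4) yields
$$\sum_i\lambda_i\big|F^Q_i(x)-F_i(x)\big|\le\frac{\Gamma(\lambda,x)+\epsilon}{32}\qquad(\lambda\in\Lambda,\ x\in X).\tag{6}$$

**Theorem 4.1** *For all $m\ge1$ and $0<\epsilon\le1$, we have $N_{\rm eff}(\epsilon)\le Cm\epsilon^{-\theta}$.*

*Proof* By (6), Lemma 2.1 applies to $\langle\lambda,F\rangle$ and $\langle\lambda,F^Q\rangle$ for every $\lambda\in\Lambda$. The minimax theorem then gives
$$\min_{x'\in X}\max_i\big(F_i^Q(x')-F_i(x)\big)=\max_{\lambda\in\Lambda}\min_{x'\in X}\langle\lambda,F^Q(x')-F(x)\rangle\le\epsilon/4.$$
The same holds with $F$ and $F^Q$ exchanged. This proves (E1).

By convexity, an efficient point $x$ of $F^Q$ minimizes $\langle\lambda,F^Q\rangle$ for some $\lambda\in\Lambda$. Lemma 2.1 gives $\Gamma(\lambda,x)\le\epsilon$, which implies (E2). □

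Property (E1) implies (S1) for every $t\ge0$, because $p(\cdot,t)$ is monotone and 1-Lipschitz in the max-norm. Property (S2) is more demanding, since a solution must remain good for the same weight $\omega$. This is where smoothing matters.

**Theorem 4.2** *For all $m\ge1$, $0<\epsilon\le1$ and $t\ge0$,*
$$N_{\rm sc}(\epsilon,t)\le Cm\big(\epsilon^{-\theta}+(\epsilon+t)^{-2}\big).$$

*Proof* With this many scenarios, Theorem 3.1 gives both (6) and $\|F^Q-F\|_\infty\le(\epsilon+t)/(64n)$ on $X$. Fix $\omega\in\Omega$ and write $\phi,\phi^Q$ for the two scalarized objectives. We verify the hypothesis of Lemma 2.1. If $t\le\epsilon$, then $|\phi^Q-\phi|\le\epsilon/4$ and we are done. So let $t>\epsilon$.

Let $x^*$ minimize $\phi$. Fix $x\in X$, and put
$$E=\phi(x)-\phi(x^*),\qquad b_i=\omega_i(F_i(x)-F_i(x^*)).$$
Let $\pi^*,\pi\in\Lambda$ be the gradients of $p(\cdot,t)$ at $\operatorname{diag}(\omega)(F(x^*)-u)$ and $\operatorname{diag}(\omega)(F(x)-u)$, respectively. Define $s=\sum_i\omega_i\pi_i^*\le1$ and $\lambda_i=\omega_i\pi_i^*/s$.

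For $0<\tau\le1$, convexity of $F$ and monotonicity of $p$ give
$$0\le\phi(x^*+\tau(x-x^*))-\phi(x^*)\le t\log\sum_i\pi_i^*e^{\tau b_i/t}.$$
Dividing by $\tau$ and letting $\tau\to0$ shows that $\sum_i\pi_i^*b_i\ge0$. Since $x$ is arbitrary, $x^*$ minimizes $\langle\lambda,F\rangle$, and $\sum_i\pi^*_ib_i=s\Gamma(\lambda,x)$.

With $z_i=(b_i-E)/t$ we have $\pi_i=\pi_i^*e^{z_i}$, and hence
$$\sum_i\pi_i^*(e^{z_i}-1-z_i)=\frac{E-s\Gamma(\lambda,x)}{t}.$$
All terms on the left are nonnegative. Moreover, $e^z\le2+2(e^z-1-z)$ for every real $z$. Consequently
$$s\Gamma(\lambda,x)\le E,\qquad \pi_i\le2\pi_i^*+2E/t.\tag{7}$$

Finally, put $\rho_i=\omega_i(F_i^Q(x)-F_i(x))$, so that $|\rho_i|\le t/(32n)$. Then
$$\phi^Q(x)-\phi(x)=t\log\sum_i\pi_ie^{\rho_i/t}.$$
This is at least $\sum_i\pi_i\rho_i$ by Jensen's inequality. It is at most $2\sum_i\pi_i|\rho_i|$, because $\log y\le y-1$ and $e^z-1\le2|z|$ for $|z|\le1$. By (6) and (7),
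$$|\phi^Q(x)-\phi(x)|\le4\sum_i\pi^*_i|\rho_i|+\frac E8\le\frac{s(\Gamma(\lambda,x)+\epsilon)}8+\frac E8\le\frac{E+\epsilon}4.$$
Lemma 2.1 now gives (S1) and (S2). □

## 5 Lower Bounds

### 5.1 A Family of Convex Integrands

Let $m\ge3n+18$ and $0<\epsilon<1$. Put $d:=\lfloor(m-n-1)/2\rfloor$, so that $d\ge m/3\ge8$. Define
$$\kappa:=\tfrac12\epsilon^{4/d},\qquad\text{so that}\qquad \tfrac12\sqrt\epsilon\le\tfrac12\epsilon^{12/m}\le\kappa\le\tfrac12.\tag{8}$$
Let $M\le\epsilon^{-2}$. A maximal $\sqrt{2\kappa}$-separated subset of the Euclidean unit ball of $\mathbb R^d$ has at least $(2\kappa)^{-d/2}=\epsilon^{-2}$ points, by comparison of volumes. Choose $M$ of them, $\zeta^1,\dots,\zeta^M$. Let $y^1,\dots,y^M\in[0,1]^n$ be given; they are zero unless stated otherwise.

We use variables $x=(y,\zeta,\tau,w)\in\mathbb R^n\times\mathbb R^d\times\mathbb R\times\mathbb R^d$, with one dummy coordinate if needed to reach dimension $m$. The norm and the feasible set are
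$$\|x\|:=\max\{\|y\|_\infty,\|\zeta\|_2,|\tau|,\|w\|_\infty\},$$
$$X:=\operatorname{conv}\{(y^j,\zeta^j,\|\zeta^j\|_2^2):j\in[M]\}\times[-1,1]^d.$$
Write $x^j(w):=(y^j,\zeta^j,\|\zeta^j\|_2^2,w)$ for $w\in[-1,1]^d$. The affine function
$$\ell_j(x):=\tau-2\langle\zeta^j,\zeta\rangle+\|\zeta^j\|_2^2$$
is 3-Lipschitz. It vanishes at $x^j(w)$ and lies in $[2\kappa,4]$ at $x^{j'}(w)$ for $j'\ne j$.

Each scenario $\xi$ will specify a set $J(\xi)\subset[M]$ and, for $j\in J(\xi)$, a vector $\sigma_j(\xi)\in\mathbb R^d$ with $\|\sigma_j(\xi)\|_1\le1$. Define
$$g(x,\xi):=\max\Big\{0,\ \max_{j\in J(\xi)}\big[\kappa(1+\langle\sigma_j(\xi),w\rangle)-\ell_j(x)\big]\Big\}.$$
This function is convex and 4-Lipschitz in $x$, and it maps $X$ into $[0,1]$. Moreover,
$$g(x^j(w),\xi)=\begin{cases}\kappa(1+\langle\sigma_j(\xi),w\rangle),&j\in J(\xi),\\0,&j\notin J(\xi).\end{cases}\tag{9}$$
We write $g^Q$ for its mean under $Q$.

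The following fact on Euclidean sections of $\ell_1$ is classical. We include the short argument.

**Lemma 5.1** *There is an absolute integer $A\ge1$ such that, for every integer $S\ge1$, some $R\in\{-1,1\}^{AS\times S}$ satisfies $\|R\nu\|_1\ge\frac{AS}8\|\nu\|_2$ for all $\nu\in\mathbb R^S$.*

*Proof* Take independent random signs. For a unit vector $\nu$, the variables $|(R\nu)_l|$ are independent and uniformly subgaussian. Their mean lies in $[3^{-1/2},1]$ by Khintchine's inequality. So their average lies in $[1/2,9/8]$ with probability at least $1-2e^{-c_0AS}$, where $c_0>0$ is absolute. For large $A$, some $R$ has this property at every point of a $1/4$-net of the sphere with at most $9^S$ points. On the whole sphere, the seminorm $\|R\nu\|_1/(AS)$ is then at most $(9/8)/(3/4)=3/2$, and hence at least $1/2-3/8=1/8$. □

**Lemma 5.2** *Let $G,S\ge1$ be integers with $AGS\le M$. There is an integrand $g$ of the above form, with $P$ uniform on a set $\Xi$ of $GdS$ scenarios and with all $J(\xi)\subset[AGS]$, such that:*

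(i) *for $j\le AGS$, we have $g^P(x)\ge(\kappa-\ell_j(x))/G$ on $X$, and $g^P(x^j(w))=\kappa/G$ for every $w$;*

(ii) *if $Q$ uses at most $GdS/2$ scenarios, then for some $j\le AGS$ and some $w\in[-1,1]^d$,*
$$g^Q(x^j(w))\le\frac\kappa G\Big(1-\frac1{64\sqrt S}\Big).$$

*Proof* Identify $[AGS]$ with $[G]\times[AS]$, and let $\Xi=[G]\times[d]\times[S]$. Take $R$ from Lemma 5.1. For $\xi=(\gamma,a,b)$, set $J(\xi)=\{\gamma\}\times[AS]$ and
$$\sigma_{(\gamma,l)}(\xi):=\frac12\Big(R_{lb}\mathbf e_a-\frac1{dS}\sum_{a',b'}R_{lb'}\mathbf e_{a'}\Big).$$

Part (i). The event $j\in J(\xi)$ has probability $1/G$, and $\sigma_j$ has mean zero on it. Both claims follow from the definition of $g$ and (9).

Part (ii). Let $q_{\gamma ab}$ be the probabilities of $Q$, and let $q_\gamma=\sum_{a,b}q_{\gamma ab}$. If $q_\gamma\le1/(2G)$ for some $\gamma$, take $j=(\gamma,1)$ and $w=0$. Otherwise put
$$\nu_{\gamma a}:=\big(q_{\gamma ab}-q_\gamma/(dS)\big)_{b\in[S]}.$$
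Each unused scenario contributes at least $1/(2GdS)$ to $\sum_{\gamma,a}\|\nu_{\gamma a}\|_1$, so this sum is at least $1/4$. By (9),
$$\min_{w\in[-1,1]^d}g^Q(x^{(\gamma,l)}(w))=\kappa\Big(q_\gamma-\frac12\sum_a|(R\nu_{\gamma a})_l|\Big).$$
By Lemma 5.1 and $\|\nu\|_2\ge\|\nu\|_1/\sqrt S$, the average of this quantity over $(\gamma,l)$ is at most
$$\frac\kappa G\Big(1-\frac1{16}\sum_{\gamma,a}\|\nu_{\gamma a}\|_2\Big)\le\frac\kappa G\Big(1-\frac1{64\sqrt S}\Big).\qquad\square$$

### 5.2 The Number of Scenarios Cannot Be Reduced

**Theorem 5.1** *For every $n\ge2$ there are $c,\epsilon_0>0$ such that, for all $m\ge3n+18$, $0<\epsilon\le\epsilon_0$ and $t\ge0$,*
$$N_{\rm eff}(\epsilon)\ge c\,\epsilon^{24/m}\,m\,\epsilon^{-\theta},\qquad N_{\rm sc}(\epsilon,t)\ge c\,\epsilon^{24/m}\,m\big(\epsilon^{-\theta}+(\epsilon+t)^{-2}\big).$$
*More precisely, with $\kappa$ as in (8), there are problems satisfying Assumption 2.1 for which:*

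(i) *each of (E2) and (S2) requires at least $cm\kappa/\epsilon$ scenarios;*

(ii) *if $n\ge3$, each of (E1) and (S1) requires at least $cm(\kappa/\epsilon)^\theta$ scenarios;*

(iii) *(S2) requires at least $cm\kappa^2/(\epsilon+t)^2$ scenarios.*

*Proof* The displayed bounds follow from (i)–(iii), because $\kappa\ge\kappa^\theta\ge\kappa^2\ge\epsilon^{24/m}/4$ and $\theta=1$ for $n=2$. By (8), $\kappa/\epsilon\ge\frac12\epsilon^{-1/2}$, so this ratio is large when $\epsilon_0$ is small.

Part (i). Let $M=\lfloor\kappa/(9\sqrt n\,\epsilon)\rfloor$, and let $P$ be uniform on $\Xi=[M]\times[d]$. For $\xi=(j,a)$, take $J(\xi)=\{j\}$ and $\sigma_j(\xi)=\mathbf e_a$. Set $f=\frac14g\mathbf 1$.

Suppose that $Q$ uses at most $Md/2$ scenarios. For some $j$, at least half of the scenarios $(j,a)$ are unused. Put $w_a=1$ for those $a$ and $w_a=-1$ for the others. By (9),
$$F^Q(x^j(w))=0,\qquad F(x^j(w))\ge\frac{\kappa}{4M}\mathbf 1>2\sqrt n\,\epsilon\mathbf 1,\qquad F(x^j(-\mathbf 1))=0.$$
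Since $F^Q\ge0$, the point $x^j(w)$ is efficient for $F^Q$ and minimizes every $\phi^Q_{\omega,t}$. Hence (E2) fails, and (S2) fails at $\omega=\mathbf 1/\sqrt n$. Finally, $Md/2\ge cm\kappa/\epsilon$.

Part (ii). Here $k\ge2$ and $\theta=2k/(k+2)$. For an integer $G\ge1$ to be chosen, let $S=\lfloor G^{k/2-1}\rfloor$ and $M=AGS\le AG^{k/2}$.

Consider the Euclidean unit vectors in $\mathbb R^n$ with positive coordinates whose ratios are at most 2. This set contains a spherical cap of dimension $k$. It therefore contains points $\lambda^1,\dots,\lambda^M$ at mutual distance at least $cM^{-1/k}$. Put $y^j=\mathbf 1-\lambda^j$. For some $\beta=\beta(n)\in(0,1]$,
$$\langle\lambda^j,y^{j'}-y^j\rangle=\tfrac12\|\lambda^j-\lambda^{j'}\|_2^2\ge4\sqrt n\,\beta/G\qquad(j'\ne j).\tag{10}$$
Now choose
$$G=\Big\lfloor\Big(\frac{\beta\kappa}{960\sqrt n\,\epsilon}\Big)^{4/(k+2)}\Big\rfloor.$$
For small $\epsilon_0$ we have $G\ge1$ and $M\le A\epsilon^{-\theta}\le\epsilon^{-2}$. Take $g$ from Lemma 5.2, and set $f=(y+\beta g\mathbf 1)/5$. This satisfies Assumption 2.1.

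By (10), the affine inequality $\langle\lambda^j,y-y^j\rangle\ge\sqrt n\,\beta\ell_j(x)/G$ holds at every point $x^{j'}(w)$, and hence on $X$. Together with Lemma 5.2(i) and $\|\lambda^j\|_1\le\sqrt n$, this shows that every $x^j(w)$ minimizes $\langle\lambda^j,F\rangle$ over $X$.

Suppose that $Q$ uses at most $GdS/2$ scenarios. Lemma 5.2(ii) gives $\bar x=x^j(w)$ with
$$F(\bar x)-F^Q(\bar x)\ge\frac{\beta\kappa}{320\,G\sqrt S}\mathbf 1\ge3\sqrt n\,\epsilon\mathbf 1,\tag{11}$$
where we used $G\sqrt S\le G^{(k+2)/4}$. No $x''\in X$ has $F(x'')<F(\bar x)$, so (E1) fails.

To refute (S1), we find a weight for which $\bar x$ is optimal. Let $\bar y=F(\bar x)-u\in[1,2]^n$. For $t=0$, take the unit vector $\omega$ with $\omega_i$ proportional to $1/\bar y_i$. Then $\bar x$ minimizes $\phi_{\omega,0}$, again because no $x''$ has $F(x'')<F(\bar x)$.

For $t>0$, we use the equation from the proof of [1, Theorem 3.1],
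$$\omega_ie^{\omega_i\bar y_i/t}=\alpha\lambda^j_i\qquad(i\in[n]).$$
Each $\omega_i$ increases continuously from 0 to $\infty$ with $\alpha$, so we can choose $\alpha$ with $\|\omega\|_2=1$. The gradient of the convex function $y\mapsto p(\operatorname{diag}(\omega)(y-u),t)$ at $F(\bar x)$ is then a positive multiple of $\lambda^j$. Thus $\bar x$ minimizes $\phi_{\omega,t}$. Also, $\omega_i<\omega_{i'}/2$ would give $\omega_i\bar y_i<\omega_{i'}\bar y_{i'}$ and hence $\lambda^j_i<\lambda^j_{i'}/2$, which is excluded.

In both cases the coordinates of $\omega$ have ratios at most 2, so $\omega_i\ge1/(2\sqrt n)$. By (11), $v^Q(\omega,t)\le v(\omega,t)-3\epsilon/2$, and (S1) fails. Finally, $GdS/2\ge cmG^{k/2}\ge cm(\kappa/\epsilon)^\theta$.

Part (iii). Put
$$S=\Big\lfloor\Big(\frac{\kappa}{768A\sqrt n\,(\epsilon+t)}\Big)^2\Big\rfloor.$$
If $S=0$ or $t>\sqrt\epsilon$, then $\kappa^2/(\epsilon+t)^2\le C\kappa/\epsilon$, and Part (i) applies. Otherwise use Lemma 5.2 with $G=1$ and $M=AS+1\le\epsilon^{-2}$. The index $M$ lies in no $J(\xi)$, so $g(x^M(0),\xi)=0$ for all $\xi$.

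Let $\Phi(z)=t\log(1+e^{z/t})$ if $t>0$, and $\Phi(z)=\max\{z,0\}$ if $t=0$. For $a>0$, let $z_a$ solve $\Phi(z_a)=a$. For $t>0$,
$$z_{4\epsilon}-z_\epsilon=t\log\big(1+e^{\epsilon/t}+e^{2\epsilon/t}+e^{3\epsilon/t}\big)\le3(\epsilon+t).\tag{12}$$
From $z\le\Phi(z)\le te^{z/t}$ and $t\le\sqrt\epsilon$, we also get $-\sqrt\epsilon\log(1/\epsilon)\le z_{4\epsilon}\le4\epsilon$. These bounds, and the bound in (12), are immediate for $t=0$. For small $\epsilon_0$, it follows that
$$B:=\kappa/4+\sqrt n\big(t\log(n-1)-z_{4\epsilon}\big)\in[0,1].$$

Set $f_1=\dots=f_{n-1}=g/4$, $f_n\equiv B$ and $\omega=\mathbf 1/\sqrt n$. For every probability measure $Q$, direct substitution gives
$$\phi^Q_{\omega,t}(x)=\frac{1+B}{\sqrt n}+\Phi\Big(z_{4\epsilon}+\frac{g^Q(x)-\kappa}{4\sqrt n}\Big).$$
By (12) and the choice of $S$, the last term is at most $\epsilon$ whenever $g^Q(x)\le\kappa(1-1/(64\sqrt S))$.

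If $Q$ uses at most $dS/2$ scenarios, Lemma 5.2(ii) supplies such a point $\bar x=x^j(w)$ with $j\le AS$. Since $\Phi\ge0$, it is an $\epsilon$-minimizer of $\phi^Q_{\omega,t}$. Under $P$, however, the last term equals $4\epsilon$ at $\bar x$ and is at most $\epsilon$ at $x^M(0)$. So $\bar x$ is not a $2\epsilon$-minimizer of $\phi_{\omega,t}$, and (S2) fails. Finally, $dS/2\ge cm\kappa^2/(\epsilon+t)^2$. □

If $m\ge\log(1/\epsilon)$, then $\epsilon^{24/m}\ge e^{-24}$. Theorems 4.1, 4.2 and 5.1 therefore give the following.

**Corollary 5.1** *Let $0<\epsilon\le\epsilon_0(n)$, $t\ge0$ and $m\ge\max\{3n+18,\log(1/\epsilon)\}$. Up to factors depending only on $n$,*
$$N_{\rm eff}(\epsilon)\asymp m\epsilon^{-\theta},\qquad N_{\rm sc}(\epsilon,t)\asymp\begin{cases}m\epsilon^{-2},&0\le t\le\epsilon,\\ mt^{-2},&\epsilon\le t\le\epsilon^{\theta/2},\\ m\epsilon^{-\theta},&t\ge\epsilon^{\theta/2}.\end{cases}$$

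The exponent $\theta$ does not depend on the freedom to choose the norm.

**Corollary 5.2** *Fix $n\ge2$ and $\theta'<\theta$. For every sufficiently large fixed $m$, order $\epsilon^{-\theta'}$ scenarios do not suffice, as $\epsilon\to0$, to preserve efficiency within $\epsilon$ for all problems satisfying Assumption 2.1 with the Euclidean norm.*

*Proof* The norm of Sect. 5.1 satisfies $\|x\|\le\|x\|_2\le\sqrt m\|x\|$. Construct the examples for accuracy $\sqrt m\,\epsilon$, and replace $X$ by $X/\sqrt m$ and $f$ by $f(\sqrt m\,\cdot,\xi)/\sqrt m$. The new problems satisfy Assumption 2.1 in the Euclidean norm. They need at least $c(m,n)\epsilon^{-\theta+24/m}$ scenarios. Take $m$ with $24/m<\theta-\theta'$. □

## 6 Concluding Remarks

For bounded convex Lipschitz problems, the best scenario exponent that holds in every dimension is $\theta$. It is determined by the number of objectives and is always below the Monte Carlo exponent 2.

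Fliege and Xu observe that convex problems do not need a small smoothing parameter. Corollary 5.1 adds a quantitative reason to avoid one. In its range of validity, the worst-case number of scenarios falls as $t$ grows from $\epsilon$ to $\epsilon^{\theta/2}$, and beyond that point only the cost of preserving efficiency remains.

Three questions are left open. The exact exponent for fixed $m$ is not determined, since our two bounds differ by a factor of order $\epsilon^{-24/m}$. The linear dependence on $m$ is shown to be necessary in the worst case over norms, and it may be smaller for the Euclidean norm. Finally, our selection procedure uses unequal probabilities and nets of exponential size, and we do not know whether equally weighted scenario sets of the same size exist or can be found efficiently.
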